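# Limits of Estimation from Wide Sketches of Random Streams: How Much More Count-min Can Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Rafiei showed that a Count-min sketch with one extra counter per row matches the variance of Fast-AGMS (Count-sketch), and argued that Count-min is the more powerful summary. We determine how far this comparison can be pushed for multiplicity queries when each sketch may use any estimator. In our model the query element has an arbitrary frequency. The other elements have random identifiers in a large domain and independent frequencies from a known distribution.

Suppose the expected noise in a Count-min counter is at most $2^b$. We construct streams on which three Count-min rows give the exact answer with high probability, while Fast-AGMS, with any estimator and any depth, needs $\Omega(b/\log b)$ times as many counters. For fixed depth, fixed confidence and sufficiently wide sketches, we prove that this factor is the largest possible over all finitely supported frequency distributions. In the same regime, we construct streams on which Count-min needs $2-\epsilon$ times the width of Fast-AGMS, matching the known simulation with factor 2. Thus the ratio of the Fast-AGMS width to the Count-min width ranges from $1/2$ to $\Theta(b/\log b)$.

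## 1 Introduction

A sketch summarizes a data stream in a small table of counters. Its basic use is to answer a *multiplicity query*, which asks for the frequency of a given element. Count-min [6] and Fast-AGMS [4, 5] are two standard sketches for this task. Their tables differ in one respect: Fast-AGMS gives each element a random sign before adding it to a counter.

Deng and Rafiei [8] pointed out that a sketch should be judged separately from the estimator first proposed for it. Their count-mean-min (CMM) estimator subtracts the estimated noise from each Count-min counter. A row of width $w+1$ then has the same variance as a Fast-AGMS row of width $w$. Since Count-min also supports the minimum estimator, they concluded that it can do more.

Once estimators may be replaced, however, they may be replaced on both sides. This raises two questions. How many counters can Count-min save against the best use of Fast-AGMS? And is one extra counter per row enough for Count-min never to lose?

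The best general comparison we know is that Count-min simulates Fast-AGMS at twice the width [7, Section 3.5]; see also [11]. We know of no earlier proof that this factor is necessary, and of no bound on the opposite ratio that covers all estimators.

### 1.1 Our Contributions

All results concern insertion-only streams in the random model of Section 2.2. The parameter $b$ bounds the logarithm of the expected noise in a Count-min counter, so it is essentially the counter length in bits.

First, we show that Count-min can save an unbounded factor (Theorem 1). On an explicit distribution, a polynomial-time estimator recovers the exact frequency from three Count-min counters with high probability. Fast-AGMS cannot distinguish two frequencies that differ by at least $2^{0.9b}$ unless it has $\Omega(b/\log b)$ times as many counters. In terms of the expected number $N$ of occurrences of the other elements, the factor can be $\Omega(\log N/\log\log N)$.

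Second, we show that this example is optimal for wide sketches of fixed depth and confidence (Theorem 2). On every finitely supported distribution, any error bound that Count-min attains for all query frequencies is attained by Fast-AGMS with $O(b/\log b)$ times the width. The proof rests on a general inequality that compares the difference of two random vectors with the sum of many.

Third, we show that one extra counter per row is not enough (Theorem 3). There are streams on which three Fast-AGMS rows of large width $w$ give the exact answer, while Count-min of width $(2-\epsilon)w$ and any prescribed depth cannot. The variance calculation in [8] is correct, but it does not extend to a comparison of the sketches themselves.

The two examples use specially designed frequencies. They establish the limits of a comparison that holds for all distributions, and make no prediction about Zipfian data.

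### 1.2 Paper Outline

Section 2 gives the model and controls the counters that the query does not touch. Sections 3, 4 and 5 prove the three results in order. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

Distances between distributions are total variation distances, written TV. The letter $C$ denotes constants that may change from line to line, $\log$ has base 2, and $\mathbf 1=(1,\dots,1)$.

### 2.1 Count-min and Fast-AGMS Sketches

**Sketch construction.** Both sketches have $d$ rows of $w$ counters. In each row, a hash function sends every element to a bucket. A Count-min counter holds the total frequency of its bucket. In Fast-AGMS, a second hash function gives every element a sign, and the counter holds the signed total. All these functions are chosen independently.

**Two simulations.** Adding counters in groups turns a sketch into one of the same kind whose width is any divisor of $w$. Subtracting counters in pairs turns Count-min of width $2w$ into Fast-AGMS of width $w$ [7].

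### 2.2 Streams and Estimators

**Streams.** Let $\mu$ be a distribution with finite support $F$ in the positive integers, mean $\bar\mu$, and smallest atom $\mu_{\min}$. The query element $q$ has an unknown integer frequency $\theta\ge0$. There are also $\mathrm{Poisson}(n)$ *background* elements. They have independent frequencies from $\mu$ and independent uniform identifiers from a domain $\mathcal D$ that excludes $q$. The *load* of a sketch is $\lambda=n/w$.

**Estimators.** An estimator sees all counters and hash functions, and knows $q$, $\mu$ and $n$. It may use randomness and unlimited time. It is not given the background identifiers.

We say that hashing is *ideal* if all buckets and signs of background elements are independent, uniform, and hidden from the estimator. The next lemma uses the familiar idea that random data can make up for limited independence [17].

**Lemma 1.** *With pairwise independent hash functions, the joint distribution of the functions and the counters is within $n\sqrt{(2w)^d/|\mathcal D|}$ of the one in which the background is hashed ideally.*

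*Proof.* The buckets and signs of an identifier form a vector with $m\le(2w)^d$ possible values. Given the functions, the vectors of the background elements are independent draws from their empirical distribution over $\mathcal D$. Each empirical probability has mean $1/m$ and variance at most $1/(m|\mathcal D|)$. The expected distance from uniform is therefore at most $\sqrt{m/|\mathcal D|}$. Couple the elements one at a time. □

From now on hashing is ideal. By Lemma 1, our results carry over to pairwise independent hashing on a large enough domain, with an arbitrarily small change in the probabilities. After relabeling, $q$ has the first bucket and sign $+1$ in each row. We call its $d$ counters *touched*.

**Accuracy.** For an integer $\Delta\ge0$, a sketch is *$(\Delta,\beta)$-accurate* if some estimator has error at most $\Delta$ with probability at least $\beta$ for every $\theta$.

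A sketch is *$(t,\delta)$-blind* if, for every $\theta$, the distributions of its table under $\theta$ and $\theta+t$ are within $\delta$. In that case every estimator has error at least $t/2$, with probability at least $(1-\delta)/2$, at one of these two frequencies.

### 2.3 The Untouched Counters

All rows summarize the same elements, so untouched counters may reveal something about the noise in touched ones. We need to bound this effect.

The *content* $B$ of a bucket is the multiset of (frequency, sign) pairs of its background elements. For Count-min all signs are $+1$. Let $S(B)$ be the signed sum, and let $\mathrm{hist}(B)\in\mathbb Z^F$ count the elements of each frequency. Let $\pi$ be the distribution of one content at load $\lambda$.

For $\mathbf B=(B_1,\dots,B_d)$, put $S(\mathbf B)=(S(B_1),\dots,S(B_d))$. When $\mathbf B\sim\pi^d$, we call $Z=S(\mathbf B)$ the *noise* and $\theta\mathbf 1+Z$ the *local observation*.

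**Lemma 2.** *For either sketch, let $w\ge2$ and $\rho=\min(\lambda,1)\mu_{\min}/2$. There are distributions $Q(\mathbf B)$ on the untouched counters with the following properties.*

*(a) Draw $\mathbf B\sim\pi^d$, set the touched counters to $\theta\mathbf 1+S(\mathbf B)$, and draw the others from $Q(\mathbf B)$. The result is within $2d\lambda/\sqrt{w\rho}$ of the true table.*

*(b) Suppose $S(\mathbf B')=S(\mathbf B)+t\mathbf 1$ for an integer $t$, and each $B_i'$ arises from $B_i$ by at most $s$ insertions and deletions in total, where $s\ge1$. Then*

$$\mathrm{TV}(Q(\mathbf B),Q(\mathbf B'))\le C_s\,\frac{d+d\lambda+\sum_i|B_i|}{\sqrt{w\rho^{2s}}}.$$

*Proof.* Let $P_w$ and $P_{w-1}$ be the distributions of the total histogram of $w$ and $w-1$ buckets. Both have independent Poisson coordinates with means at least $w\rho$.

Shifting a unimodal integer distribution by one moves it by its largest atom. For these Poisson coordinates that atom is at most $\eta=(w\rho)^{-1/2}$. Hence a shift by $v$ moves $P_w$ or $P_{w-1}$ by at most $\eta\|v\|_1$, and $\mathrm{TV}(P_w,P_{w-1})\le\lambda\eta$.

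Let $\kappa(J)$ be the distribution of $w-1$ counters formed from elements with histogram $J$. Define it arbitrarily if $J$ has a negative entry. To sample $Q(\mathbf B)$, draw $H\sim P_w$, and then draw the rows independently from $\kappa(H-\mathrm{hist}(B_i))$.

(a) The true table is generated in the same way, except that each $B_i$ is drawn independently from its conditional distribution given $H$. Conversely, given $B_i$, the true $H$ has distribution $P_{w-1}$ shifted by $\mathrm{hist}(B_i)$. So $(B_i,H)$ is within $\mathbb E(|B_i|+\lambda)\eta=2\lambda\eta$ of an independent pair. Sum over the rows.

(b) Let $O_i$ and $I_i$ be the deleted and inserted multisets. For $a\in F$, let $v(a)$ be the sum of the signs attached to $a$ in $I_1$, minus the corresponding sum in $O_1$. Then $\|v\|_1\le s$ and $\sum_a a\,v(a)=t$.

In sampling $Q(\mathbf B')$, replace $H$ by $H+v$, at cost $s\eta$. The two versions of row $i$ now come from $\kappa(J_i)$ and $\kappa(J_i+z)$, where

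$$J_i=H-\mathrm{hist}(B_i),\qquad z=v+\mathrm{hist}(O_i)-\mathrm{hist}(I_i).$$

The distribution of $J_i$ is within $(|B_i|+\lambda)\eta$ of $P_{w-1}$. It therefore suffices to prove

$$\mathbb E_{J\sim P_{w-1}}\mathrm{TV}(\kappa(J),\kappa(J+z))\le C_s(w\rho^{2s})^{-1/2}.\tag{1}$$

Assume $z\ne0$. Form $U$ by adding the positive part of $v$ to $O_i$, and $V$ by adding the negative part of $v$ to $I_i$. All added elements get sign $+1$. Then

$$|U|,|V|\le2s,\qquad S(U)=S(V),\qquad \mathrm{hist}(U)-\mathrm{hist}(V)=z.$$

Generate $w-1$ independent buckets, with total histogram $J$ and counters $R$. Split each into independent parts of loads $\min(\lambda,1)$ and $\lambda-\min(\lambda,1)$. The first part equals $U$ or $V$ with probabilities $a_U,a_V\ge e^{-1}\rho^{2s}/(2s)!$.

Suppose $m$ first parts lie in $\{U,V\}$. Condition on everything except which of the two each of them is. Then $R$ is fixed, and $J$ is a constant plus $z$ times a $\mathrm{Bin}(m,\gamma)$ variable, where $\gamma=a_U/(a_U+a_V)$.

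The largest atom of this binomial is at most $C((m+1)\gamma(1-\gamma))^{-1/2}$. Also $\mathbb E[1/(m+1)]\le1/(w(a_U+a_V))$. Thus $(J,R)$ and $(J-z,R)$ are within $C_s(w\rho^{2s})^{-1/2}$. Given that the first coordinate is $j$, their second coordinates have distributions $\kappa(j)$ and $\kappa(j+z)$. The left side of (1) is at most twice the distance between the two pairs, which proves (1). □

**Lemma 3.** *(a) Fix $\mu$, $d$, $\epsilon>0$ and a compact interval of positive loads. For all large $w$, a randomized map independent of $\theta$ turns the local observation into a table within $\epsilon$ of the true one, for every $\theta$.*

*(b) Suppose $\mathbf B,\mathbf B'\sim\pi^d$ can be coupled to satisfy the hypothesis of Lemma 2(b), for a fixed $t\ge1$, with probability at least $1-\epsilon$. Then the sketch is $(t,\delta)$-blind with $\delta=\epsilon+C_s\,d(1+\lambda)/\sqrt{w\rho^{2s}}$.*

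*Proof.* For (a), choose $s$ so that all $|B_i|\le s$ with probability at least $1-\epsilon/2$. Given the local observation $Y$, pick any $\mathbf B'$ with all $|B'_i|\le s$ and $Y-S(\mathbf B')\in\mathbb Z\mathbf 1$, if one exists. Draw the untouched counters from $Q(\mathbf B')$, and apply Lemma 2 with $2s$ in place of $s$.

For (b), use Lemma 2(a) to generate the table for $\theta+t$ from $\mathbf B$ and the table for $\theta$ from $\mathbf B'$. When the coupling succeeds, the touched counters agree and Lemma 2(b) applies to the rest. □

## 3 Count-min Can Save a Factor of $b/\log b$

### 3.1 Basic Idea

We write into each frequency a large code, which carries its own sign $\sigma$, and a small offset. The codes are chosen so that their sum identifies all the colliding elements. Count-min can therefore subtract these elements exactly.

Fast-AGMS multiplies the frequency by another sign $g$. The code then reveals only the product $g\sigma$, whereas removing the offset requires $g$. The offsets remain as a random walk, even when every code can be read.

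### 3.2 Our Construction and Estimation Algorithm

Fix $\delta\in(0,1/2)$, put $c=\delta^2/480$, and let $b$ be large. Let $k=\lceil cb/\log b\rceil$, and choose a prime $p$ between $20k^2/\delta$ and $40k^2/\delta$. Note that $p\le b^2$. Put

$$R=10kp,\qquad M=R^{8k+1},\qquad T=\lceil2^{0.9b}\rceil,\qquad G(u)=\sum_{j=1}^{8k}(u^j\bmod p)R^j.$$

A *type* is a pair $(u,\sigma)$ with *label* $u\in\{1,\dots,p-1\}$ and $\sigma=\pm1$. Its frequency is

$$f(u,\sigma)=T\bigl(M+\sigma G(u)+(u\bmod2)\bigr).$$

These are distinct integers in $[1,2TM]$. Let $\mu$ be uniform on them. Since $\log M\le40cb$, we have $k\bar\mu\le2^b$. Take $w\ge b^{50}$ and $n=kw$.

Let $Y_1,Y_2,Y_3$ be the touched counters of a Count-min sketch of depth 3 and width $w$. The estimator works as follows.

1. For $i=2,3$, write $(Y_1-Y_i)/T$ in base $R$ with digits in $(-R/2,R/2]$.
2. For $i=2,3$, find a vector $x_i\in\mathbb F_p^{p-1}$ with at most $4k$ nonzero entries such that $\sum_ux_i(u)u^j$ is congruent to digit $j$ modulo $p$, for $j=1,\dots,8k$.
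3. Return $Y_1-\sum_u f(u,x_2(u))$, where the sum is over the labels with $x_2(u)=x_3(u)=\pm1$.

Step 2 is Reed–Solomon syndrome decoding [15]. Apart from subtractions involving the counters, the algorithm takes time polynomial in $b$.

### 3.3 Analyses of Our Construction

**Lemma 4.** *For large $b$ and every $\theta$, the estimator returns $\theta$ with probability at least $1-\delta$.*

*Proof.* Consider three bad events:

- some background element meets $q$ in two rows;
- some touched bucket has more than $2k$ background elements;
- two background elements that meet $q$ share a label.

Their probabilities total at most $3k/w+3/k+9k^2/(2(p-1))\le\delta$. Assume none occurs.

Let $v_i(u)=\sigma$ if the touched bucket of row $i$ contains type $(u,\sigma)$, and let $v_i(u)=0$ if it does not contain label $u$. The vectors $v_1,v_2,v_3$ have disjoint supports.

In $(Y_1-Y_i)/T$, the coefficient of each power of $R$ has absolute value at most $4kp<R/2$. These coefficients are therefore the digits, and $v_1-v_i$ solves Step 2. The solution is unique, because any $8k$ columns of the matrix $(u^j)$ are linearly independent over $\mathbb F_p$.

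The common part of $v_1-v_2$ and $v_1-v_3$ is $v_1$. So Step 3 subtracts exactly the noise of the first row. □

**Lemma 5.** *Let $\xi_1,\dots,\xi_r$ be independent, where $\xi_i$ is a sum of $n_i$ independent uniform signs. Shifting each $\xi_i$ by a prescribed value in $\{-2,2\}$ moves their joint distribution by at most $\bigl(2\sum_i1/(n_i+1)\bigr)^{1/2}$.*

*Proof.* Let $a_m(j)=\binom mj2^{-m}$. The squared Hellinger distance between this distribution and its shift is at most

$$\frac12\sum_j\frac{(a_m(j)-a_m(j-1))^2}{a_m(j)+a_m(j-1)}=\sum_ja_{m+1}(j)\Bigl(\frac{m+1-2j}{m+1}\Bigr)^2=\frac1{m+1}.$$

Squared Hellinger distance is subadditive over products, and TV is at most $\sqrt2$ times the Hellinger distance. □

**Lemma 6.** *For large $b$, every Fast-AGMS sketch of this stream with at most $cn$ counters is $(4T,\delta)$-blind.*

*Proof.* Let the sketch have depth $d$ and width $W$. Replacing $W$ by a multiple only adds information, so we may assume $cn/(2d)\le W\le cn/d$. The load $m=n/W$ then lies in $[d/c,2d/c]$.

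We measure noise in units of $T$. An element of type $(u,\sigma)$ with sign $g$ contributes

$$g\sigma\,G(u)+g\bigl(M+(u\bmod2)\bigr).$$

*Case $d\le p$.* Draw $\mathbf B\sim\pi^d$, and condition on the labels and the products $g\sigma$ of all its elements. The signs $g$ remain independent and uniform. Thus

$$S(B_i)=\text{const}+M\xi_{i0}+(M+1)\xi_{i1},$$

where $\xi_{i0}$ and $\xi_{i1}$ sum the signs of the elements with even and odd labels. The numbers $n_{i0},n_{i1}$ of these elements are $\mathrm{Poisson}(m/2)$, so $\mathbb E[1/(n_{ij}+1)]\le2/m$.

Apply Lemma 5 twice, and then Jensen's inequality. We obtain a coupling of $\xi$ with a copy $\xi'$ such that

$$\xi'_{i0}=\xi_{i0}-4,\qquad \xi'_{i1}=\xi_{i1}+4\qquad\text{for all }i,$$

except with probability $2\sqrt{8d/m}\le\delta/2$.

When this coupling succeeds, form $B_i'$ by flipping two uniformly chosen plus signs among the even labels and two uniformly chosen minus signs among the odd labels. Keep every product $g\sigma$ fixed. When it fails, draw the new signs uniformly given $\xi'$. In both cases the new signs are uniform given their sums, so $\mathbf B'\sim\pi^d$.

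On success, each noise coordinate increases by 4 units, and each bucket undergoes four deletions and four insertions. Apply Lemma 3(b) with $s=8$, $\rho\ge1/(4p)$ and $W\ge cn/(2p)$. Its additional term is $O_\delta(p^{10.5}/\sqrt n)=O_\delta(b^{-4})$, which is at most $\delta/2$ for large $b$.

*Case $d>p$.* Here $m\ge2p$, and we work with the true table. In each row independently, assign every background element of the touched bucket to one of $\lfloor m/(2(p-1))\rfloor$ batches, each with probability $2(p-1)/m$, or else to none. Within a row, the numbers of elements of each type in each batch are independent $\mathrm{Poisson}(1)$ variables.

A batch has a *twin* at label $u$ if it has exactly one element of each type $(u,+1)$ and $(u,-1)$, and these two have the same sign $g$ in that row. This has probability $e^{-2}/2$. The codes of a twin cancel, so it contributes $2g(M+(u\bmod2))$.

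The number $n_{ij}$ of twins in row $i$ with label parity $j$ is binomial with mean at least $m/(16e^2)$. Hence $\mathbb E[1/(n_{ij}+1)]\le120/m$.

Condition on the background, the buckets, the batches, the set of twins, and all signs except the common sign of each twin in its own row. These remaining signs are independent and uniform. The untouched counters are now fixed, and the noise in touched counter $i$ is

$$\text{const}+2M\xi_{i0}+2(M+1)\xi_{i1},$$

where $\xi_{ij}$ is a sum of $n_{ij}$ signs. Shifting every pair $(\xi_{i0},\xi_{i1})$ by $(-2,2)$ adds 4 units to every touched counter. By Lemma 5 and Jensen's inequality, this moves the table by at most $\sqrt{480d/m}\le\delta$. □

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and put $c=\delta^2/480$. For every large $b$, with $k=\lceil cb/\log b\rceil$, there are a distribution $\mu$ with $k\bar\mu\le2^b$ and an integer $t\ge2^{0.9b}$ such that the following hold for every $w\ge b^{50}$ and $n=kw$.*

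*(a) Count-min of depth 3 and width $w$ is $(0,1-\delta)$-accurate.*

*(b) Every Fast-AGMS sketch with at most $ckw$ counters, of any depth, is $(t,\delta)$-blind.*

*Proof.* Combine Lemmas 4 and 6, with $t=4T$. □

The ratio of the counter budgets is $ck/3=\Omega(b/\log b)$. For $w=\lceil b^{50}\rceil$, the expected background size $N=n\bar\mu$ has $\log N=\Theta(b)$, so the ratio is $\Omega(\log N/\log\log N)$.

## 4 Count-min Cannot Save More at Fixed Depth

### 4.1 Basic Idea

Count-min noise at load $\lambda$ is a sum of $J$ independent copies of the noise $X$ at load $\lambda/J$. Fast-AGMS noise at load $2\lambda/J$ is $X-X'$, where $X'$ is another copy. We must turn an estimator for the long sum into one for the difference.

Add the $J$ copies one at a time. At some stage, both the entropy and the best error probability grow slowly. Slow growth of the entropy makes the partial sum overlap its translate by a typical $X-X'$. Slow growth of the error probability rules out such an overlap after a further large shift along $\mathbf 1$. The overlap therefore locates the noise.

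### 4.2 Reduction to Translation Rules

A *line* is a coset of $\mathbb Z\mathbf 1$ in $\mathbb Z^d$. A *rule* is a map $\Phi:\mathbb Z^d\to\mathbb Z$ with $\Phi(y+\mathbf 1)=\Phi(y)+1$. Its error on $\theta\mathbf 1+Z$ is $\Phi(Z)$, whatever $\theta$ is.

On each line, the set $\{|\Phi|\le\Delta\}$ is a *window* of $2\Delta+1$ consecutive points. Define

$$\mathrm{err}_\Delta(Z)=\min_\Phi\Pr[|\Phi(Z)|>\Delta].$$

The minimum is attained by choosing a heaviest window on each line. Adding an independent vector to $Z$ cannot decrease $\mathrm{err}_\Delta$, since a translate of a rule is a rule.

The next lemma is the classical Hunt–Stein averaging argument.

**Lemma 7.** *If a randomized estimator based on $\theta\mathbf 1+Z$ has error at most $\Delta$ with probability at least $\beta$ for every integer $\theta\ge0$, then $\mathrm{err}_\Delta(Z)\le1-\beta$.*

*Proof.* Take $\theta$ uniform in $\{0,\dots,T-1\}$. If $Z\in[-M,M]^d$, at most $T+2M$ observations are possible on each line. For each observation, a given answer succeeds only if $Z$ lies in one particular window. Hence

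$$\beta\le\frac{T+2M}{T}\bigl(1-\mathrm{err}_\Delta(Z)\bigr)+\Pr[Z\notin[-M,M]^d].$$

Let $T\to\infty$, and then $M\to\infty$. □

### 4.3 Analyses of Sums and Differences

Let $X,X',X_1,X_2,\dots$ be independent, identically distributed vectors in $\mathbb Z^d$. Put $S_j=X_1+\dots+X_j$ and $S_0=0$.

**Lemma 8.** *If $J\ge55$ and $S_J$ has entropy $H<\infty$ in nats, then*

$$\mathrm{err}_{6\Delta}(X-X')\le24\,\mathrm{err}_\Delta(S_J)+\frac{64H}{(J-1)\ln J}+\frac{32\sqrt J}{J-1}.$$

*Proof.* Assume $H>0$, since otherwise $X$ is constant. Let $P_j$ be the distribution of $S_j$, and let $u_j=\mathrm{err}_\Delta(S_j)$. Let $h_j$ be the entropy of $S_j$ minus that of $S_{j-1}$.

Both $h_j$ and $u_{j+1}-u_j$ are nonnegative, and $\sum_{j=1}^{J-1}(h_j/H+u_{j+1}-u_j)\le2$. So we can fix $j$ with

$$h_j\le\frac{2H}{J-1},\qquad u_{j+1}-u_j\le\frac2{J-1}.$$

Let $\Phi$ and $\Psi$ be optimal rules for $S_j$ and $S_{j+1}$. Call a line *good* if the window of $\Phi$ carries at least two thirds of its $P_j$-mass. Put $\alpha(y)=P_j(y)$ if $y$ is in the window of a good line, and $\alpha(y)=0$ otherwise. Then $\sum_y\alpha(y)\ge1-3u_j$. Define

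$$A(z)=\sum_y\min\{\alpha(y),\alpha(y+z)\},\qquad\tau=J^{-1/2}.$$

*Wrong shifts have small overlap.* Let $\ell(x)$ be the sum of $\alpha(y)$ over all $y$ with $|\Psi(y+x)|>3\Delta$.

Consider a line that contributes to $\ell(x)$. On this line the rules $\Phi$ and $\Psi(\cdot+x)$ differ by a constant of absolute value greater than $2\Delta$, so their windows are disjoint. Since the line is good, the second window has at most half the mass of the first. On every other line, the second window is no heavier than the first. Therefore

$$\Pr[|\Psi(S_j+x)|>\Delta]-u_j\ge\ell(x)/2.$$

Averaging over $x$ gives

$$\mathbb E\,\ell(X)\le2(u_{j+1}-u_j)\le\frac4{J-1}.\tag2$$

Now let $z=x-x'+a\mathbf 1$, where $a$ is an integer with $|a|>6\Delta$. For every $y$ we have $\Psi(y+z+x')=\Psi(y+x)+a$, so one of these two values of $\Psi$ exceeds $3\Delta$ in absolute value. It follows that

$$A(x-x'+a\mathbf 1)\le\ell(x)+\ell(x')\qquad\text{for all }|a|>6\Delta.\tag3$$

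*The true shift has large overlap.* Let $S\sim P_{j-1}$ be independent of $X$, and put $g(x)=\Pr[\alpha(S+x)<\tau P_{j-1}(S)]$. Then

$$A(x-x')=\sum_s\min\{\alpha(s+x'),\alpha(s+x)\}\ge\tau\bigl(1-g(x)-g(x')\bigr).\tag4$$

Let $I=\ln\bigl(P_{j-1}(S)/P_j(S+X)\bigr)$. We have $\mathbb EI=h_j$ and $\mathbb Ee^{-I}\le1$. So the nonnegative variable $I+e^{-I}-1$ has mean at most $h_j$.

If $I>\ln(1/\tau)$, this variable exceeds $\frac12\ln J-1\ge\frac14\ln J$. Also $\alpha(S+X)=P_j(S+X)$ except with probability at most $3u_j$. Hence

$$\mathbb E\,g(X)\le3u_j+\frac{4h_j}{\ln J}\le3u_J+\frac{8H}{(J-1)\ln J}.\tag5$$

*The new rule.* On each line, choose a point $z$ with $A(z)>\tau/2$, or any point if there is none. Let the rule vanish at that point.

Suppose $g(X),g(X')<1/4$ and $\ell(X),\ell(X')<\tau/4$. By (4), $A(X-X')>\tau/2$. By (3), every point of the same line with $A>\tau/2$ is within $6\Delta$ steps of $X-X'$. So the rule has error at most $6\Delta$.

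By Markov's inequality, the supposition fails with probability at most $8\,\mathbb Eg(X)+8\,\mathbb E\ell(X)/\tau$. Substituting (2) and (5) finishes the proof. □

To remove the losses in error and confidence, we use the Kolmogorov–Rogozin inequality [9]. Write $\mathcal Q(\xi;a)=\sup_x\Pr[x\le\xi\le x+a]$. For independent real variables $\xi_i$ and $0<a\le L$, it states that

$$\mathcal Q\Bigl(\sum_i\xi_i;L\Bigr)\le C\,\frac La\Bigl(\sum_i\bigl(1-\mathcal Q(\xi_i;a)\bigr)\Bigr)^{-1/2}$$

with an absolute constant $C$.

**Lemma 9.** *If $\mathrm{err}_\Delta(S_r)\le1-\beta$ with $\beta>0$, then $\mathrm{err}_{\lfloor\Delta/6\rfloor}(X)\le C/(r\beta^2)$ for an absolute constant $C$.*

*Proof.* Condition on the lines containing $X_1,\dots,X_r$. This fixes the line of $S_r$, and the first coordinates $\xi_i$ of the $X_i$ remain independent.

Take $a=2\lfloor\Delta/6\rfloor+\frac12$ and $L=2\Delta+\frac12$, so that $L/a\le21$. Let $V$ be the sum of the conditional values of $1-\mathcal Q(\xi_i;a)$. The conditional probability that $S_r$ lies in any given window is at most $C/\sqrt V$.

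The variable $V$ is a sum of independent terms in $[0,1]$, with total mean $m=r\cdot\mathrm{err}_{\lfloor\Delta/6\rfloor}(X)$. We may assume $m>0$. By Chebyshev's inequality, $\Pr[V<m/2]\le4/m$. Thus

$$\beta\le\min\{1,\;4/m+C\sqrt{2/m}\}\le C'/\sqrt m,$$

which is the claim. □

**Theorem 2.** *For every $d\ge1$ and $\delta\in(0,1/2)$ there is a constant $C_{d,\delta}$ such that, for every $b\ge2$, some integer $K\le C_{d,\delta}\,b/\log b$ has the following property.*

*Let $\mu$ be finitely supported and let $\lambda>0$ satisfy $\lambda\bar\mu\le2^b$. Let $w$ be sufficiently large in terms of $\mu,\lambda,d,\delta$, and let $n=\lambda w$. If Count-min of depth $d$ and width $w$ is $(\Delta,\delta)$-accurate, then Fast-AGMS of depth $d$ and width $Kw$ is $(\Delta,1-\delta)$-accurate.*

*Proof.* Write $Z_a$ for the Count-min noise at load $a$. Lemmas 3(a) and 7 give $\mathrm{err}_\Delta(Z_\lambda)\le1-\delta/2$. By Lemma 9, there is an even $r$, depending only on $\delta$, such that

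$$\mathrm{err}_{\lfloor\Delta/6\rfloor}(Z_{\lambda/r})\le\delta/96.$$

A nonnegative integer variable of mean at most $2^b$ has entropy at most $1+\ln(1+2^b)\le2b$. So $Z_{\lambda/r}$ has entropy at most $2db$.

Apply Lemma 8 with error parameter $\lfloor\Delta/6\rfloor$, with $X=Z_{\lambda/(rJ)}$, and with $J=\lceil C'b/\log b\rceil$. Its first term is at most $\delta/4$. For $C'$ large enough in terms of $d$ and $\delta$, the other two terms total at most $\delta/4$. Hence $\mathrm{err}_\Delta(X-X')\le\delta/2$.

The vector $X-X'$ is the Fast-AGMS noise at width $Kw$, where $K=rJ/2$. For large $w$, Lemma 2(a) puts the true touched counters within $\delta/2$ of the local observation. The optimal rule for $X-X'$ is therefore the required estimator. □

## 5 Fast-AGMS Can Save a Factor of Two

### 5.1 Basic Idea

Let each frequency encode an edge of a sparse hypergraph, together with a small offset. A counter reveals which vertices its elements cover. To remove the offsets, the estimator must also find the edges, which means finding a perfect matching of those vertices.

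Below a critical number $k$ of edges, this matching is unique. Above it, there are many. Random signs divide a bucket into a positive half and a negative half, which can be matched separately. Fast-AGMS therefore tolerates nearly $2k$ elements in a bucket.

### 5.2 Our Construction

Given $\epsilon\in(0,1/2)$, fix $\gamma\in(0,1/4)$ and then an integer $r\ge3$ such that

$$\frac{2(1-2\gamma)}{2-\epsilon}\ge1+2\gamma,\qquad2e(1-\gamma)^{r-2}\le\frac12.$$

For a large integer $k$, put

$$L=k^3,\qquad R=k^2,\qquad p=(e/k)^{r-1},\qquad D=\lceil pL^r\rceil,\qquad\lambda=2(1-2\gamma)k.$$

Divide the vertices $1,\dots,rL$ into $r$ classes of size $L$. Draw a *dictionary* of $D$ independent entries. Each entry has a uniform edge $E$, containing one vertex from each class, and an independent uniform offset $\phi\in\{0,\dots,R-1\}$. Its frequency is

$$\phi+10kR\sum_{x\in E}3^x.$$

Let $\mu$ be the distribution of the frequency of a uniform entry. A *matching* of a vertex set is a set of entries whose edges partition it.

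In the next two lemmas, probabilities include the choice of the dictionary, and $k\to\infty$. Any $O(k)$ independently sampled entries have pairwise disjoint edges, except with probability $O(k^2/D+rk^2/L)=o(1)$.

### 5.3 Analyses of Our Construction

**Lemma 10.** *Given the dictionary, one can recover $\theta$ from the local observation of a depth-3 Fast-AGMS sketch at load $\lambda$ with probability $1-o(1)$, uniformly in $\theta$.*

*Proof.* The three buckets have six signed halves, each of $\mathrm{Poisson}((1-2\gamma)k)$ size. With probability $1-o(1)$, every half has at most $(1-\gamma)k$ elements and all their edges are disjoint.

Let $v_i\in\{-1,0,1\}^{rL}$ be the signed indicator of the vertices covered in row $i$. The offsets contribute at most $4kR$ in absolute value to $Y_1-Y_i$. Rounding $(Y_1-Y_i)/(10kR)$ and expanding it in balanced ternary therefore gives $v_1-v_i$.

The common part of $v_1-v_2$ and $v_1-v_3$ is $v_1$. This gives the vertex sets of both halves of the first bucket. If each has a unique matching, we can subtract the noise exactly.

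Consider a half with $j$ entries, and condition on all sampled entries and their edges. A different matching omits $i\ge1$ of these $j$ entries and covers their vertices by $i$ unsampled entries. Those vertices have $(i!)^{r-1}$ partitions into edges. Each partition is available with probability at most $(D/L^r)^i\le(2p)^i$.

Using $\binom ji\le(ek/i)^i$ and $i!\le ei(i/e)^i$, the probability of a second matching is at most

$$\sum_{i=1}^j\binom ji(i!)^{r-1}(2p)^i\le\sum_{1\le i\le(1-\gamma)k}(ei)^{r-1}\bigl[2e(i/k)^{r-2}\bigr]^i.$$

The bracket is at most $1/2$, and it tends to zero for each fixed $i$. By dominated convergence the sum is $o(1)$. □

**Lemma 11.** *Let $Z$ be the noise of one Count-min row at load $(1+2\gamma)k$. The distance $\mathrm{TV}(Z,Z+1)$, computed for a fixed dictionary, has expectation $o(1)$ over the dictionary.*

*Proof.* With probability $1-o(1)$, the bucket has $j\in[(1+\gamma)k,2k]$ elements and their edges are disjoint. Let $V$ be the set they cover, and let $m(V)$ be its number of matchings. Given the dictionary and $V$, the sampled entries form a uniform matching of $V$.

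There are $\binom Lj^r$ possible sets $V$. Given $j$, each matching is sampled with probability $j!/D^j$. So for every dictionary, the probability of disjoint edges with $m(V)<R^2$ is at most

$$\binom Lj^rR^2\,\frac{j!}{D^j}\le\frac{R^2}{(j!)^{r-1}p^j}\le R^2(k/j)^{j(r-1)}=o(1).$$

Now fix all edges and a set $V$ with $m=m(V)\ge R^2$. The offsets are still independent and uniform. For a matching $A$, let $\phi(A)$ be the sum of its offsets. Given the offsets, let $\nu$ be the distribution of $\phi(A)$ for a uniform matching $A$ of $V$. The conditional distribution of $Z$ is a translate of $\nu$.

Let $P_{A,A'}$ be the distribution of $\phi(A)-\phi(A')$ over random offsets. Then

$$\mathbb E\sum_y\bigl(\nu(y)-\nu(y-1)\bigr)^2=\frac1{m^2}\sum_{A,A'}\bigl(2P_{A,A'}(0)-P_{A,A'}(1)-P_{A,A'}(-1)\bigr).$$

The terms with $A=A'$ contribute $2/m$. If $A\ne A'$, each matching has an entry that the other lacks. Then $P_{A,A'}$ is a convolution in which one factor is the triangular distribution $\max(R-|y|,0)/R^2$. Its second differences are therefore at most $2/R^2$ in absolute value. The whole expression is at most $4/R^2$.

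The function $\nu(y)-\nu(y-1)$ is supported on at most $2kR$ points. By the Cauchy–Schwarz inequality, its expected $\ell_1$ norm is at most $\sqrt{8k/R}=o(1)$. Averaging over $V$ and the edges proves the lemma. □

**Theorem 3.** *For all $\epsilon,\delta\in(0,1/2)$ and integers $d,t\ge1$, there are a finitely supported $\mu$ and a load $\lambda$ such that the following hold for all sufficiently large $w$ and $n=\lambda w$.*

*(a) Fast-AGMS of depth 3 and width $w$ is $(0,1-\delta)$-accurate.*

*(b) Every Count-min sketch of depth at most $d$ and width at most $(2-\epsilon)w$ is $(t,\delta)$-blind.*

*Proof.* First let $t=1$. By Markov's inequality, we can fix $k$ and a dictionary for which the estimator of Lemma 10 fails with probability at most $\delta/2$, and the distance in Lemma 11 is at most $\delta/(2d)$. Part (a) follows from Lemma 2(a).

For (b), we may take the depth to be $d$. We may also replace the width by a multiple lying between $(2-\epsilon)w/2$ and $(2-\epsilon)w$. The load is then in $[(1+2\gamma)k,2\lambda]$.

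Load beyond $(1+2\gamma)k$ adds independent noise, which cannot increase the distance. So the local observations for $\theta$ and $\theta+1$ are within $\delta/2$. Lemma 3(a), with error $\delta/4$ on each side, gives (b).

For general $t$, multiply all background frequencies by $t$, and let the estimator divide the differences $Y_1-Y_i$ by $t$. □

At width $2w$ and depth 3, Count-min simulates the sketch in (a). The factor in Theorem 3 therefore cannot be improved.

## 6 Related Work

**Estimators for Count-min.** Our question comes from Deng and Rafiei [8]. Ting [19] treats a multiplicity query as a location problem, estimates the noise distribution from the untouched counters, and derives likelihood-based and Bayesian estimators. Our local observation follows this view. Beraha, Favaro and Sesia [3] study frequency recovery from random data, and note that the rows of a sketch are then dependent. Lemma 2 handles that dependence in our model. Joint decoders such as Counter Braids [14] use the list of identifiers, which our estimators do not have.

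**Comparisons and lower bounds.** Aamand, Indyk and Vakilian [1] analyze the standard estimators of both sketches on Zipfian data. Minton and Price [16] sharpen the analysis of Count-sketch and prove a lower bound for linear sketches. Indyk, Narayanan and Woodruff [11] prove lower bounds for frequency estimation with one-sided error. These results concern particular estimators or worst-case guarantees. We compare the best estimators of the two sketches on one and the same distribution.

**Sums and differences.** Haight [10] and Ruzsa [18] construct sets with many differences but few $k$-fold sums. Lapidoth and Pete [13] compare the entropies of sums and differences. Theorems 1 and 2 are similar in spirit, but they concern recovery of a shift, which neither cardinality nor entropy determines. The entropy increments used in Lemma 8 are a standard tool for random walks [12]. The first counting step in Lemma 11 is a form of the planting argument [2].

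## 7 Conclusions and Future Work

We have compared Count-min and Fast-AGMS on multiplicity queries over random streams, allowing arbitrary estimators. For wide sketches of fixed depth and confidence, Count-min can save a factor of order $b/\log b$ and no more. Fast-AGMS can save a factor arbitrarily close to 2 and no more.

Three questions remain. The constant in Theorem 2 grows with the depth, and we do not know whether it must. That theorem also requires the width to be large in terms of the distribution, so narrow sketches may behave differently. Finally, its estimator is not known to be efficient, and the gap could be larger when both estimators must run in polynomial time.
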